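\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{step}{Step}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\VV}{\mathscr{V}}
\newcommand{\eps}{\varepsilon}

\title{Uniqueness for the Hamilton--Jacobi--Bellman Equation in Non-Smooth Concave Growth Models:\\ A Sufficient Condition for Many Capital Goods and an Exact Criterion for One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Hamilton--Jacobi--Bellman equation, without a boundary condition, of a concave growth model with $n$ capital goods. We assume free disposal, bounded depreciation, sustainability of some small stocks, and finiteness of the Hamiltonian at positive prices, but no differentiability. If the primitives admit no boundary configuration of a kind that we call an exit, then every increasing and concave viscosity solution that satisfies a growth condition equals the value function. If $n=1$ and the value function belongs to this class, the condition is also necessary, and we find all solutions in the class. These results contain Hosoya's uniqueness theorem for one capital good and remove its smoothness requirements. They apply to an $n$-good economy with Inada technologies and non-smooth Keynesian fiscal rules. An example shows that, with two goods, no finite lower bound on marginal productivity guarantees uniqueness.
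\end{abstract}

\section{Introduction}
The Ramsey--Cass--Koopmans (RCK) model is the template for much of continuous-time macroeconomics, and its descendants are usually analysed through the Hamilton--Jacobi--Bellman (HJB) equation. In practice, one solves this equation for positive capital stocks, imposes nothing at zero capital, and takes an increasing and concave solution to be the value function. The standard theory of state constraints, which begins with Soner \cite{SO}, does not justify this step. That theory uses a boundary condition, regular data, and a control that pushes the state away from the boundary. In a growth model, utility is unbounded, production need not be Lipschitz at zero, and an economy without capital can never acquire any.

Hosoya \cite{HOA,HOB} showed that the step can fail even in the RCK model, and gave conditions under which it is valid. The strongest result of this kind known to us is Theorem 2 of Hosoya \cite{HOC}. It concerns one capital good, a utility function $u(c,k)$, and a law of motion $\dot k=F(k,c)$, and it identifies the value function as the only viscosity solution in the class $\VV$ of increasing and concave functions that satisfy a growth condition. The function $F$ may have kinks, so that Keynesian fiscal rules are allowed. However, $u$ must be continuously differentiable. Near $k=0$, both $u$ and $F$ must have a continuous mixed second derivative, except that $F$ may fail to do so on one smooth increasing curve. The marginal product of capital must also exceed the discount rate $\rho$ at some stock, uniformly in $c$. That paper does not determine which of these hypotheses are needed, and it lists the multidimensional case as an open task.

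Our purpose is to treat both questions. We work with $n$ capital goods and non-differentiable concave data, and isolate a single obstruction to uniqueness, which we call an {\bf exit}. Roughly, an exit is a boundary stock and a price vector at which the planner would like to run the exhausted stocks below zero, and at which capital earns no more than the rate $\rho$ along the line of arrival. The definition involves only the primitives.

Under four standing assumptions (Subsection 2.1), the value function is a viscosity solution whenever it is finite and increasing (Theorem \ref{T1}). Our main result states that, if there is no exit, then no other function in $\VV$ is a viscosity solution (Theorem \ref{T2}). The central step shows that, in the absence of exits, concavity forces an increasing solution to satisfy Soner's boundary condition, although this condition was never imposed.

For one capital good we also prove the converse. If the value function belongs to $\VV$, then the other solutions in $\VV$ correspond one-to-one to the prices at which an exit occurs (Theorem \ref{T3}). Each of them is the value function of an economy that can buy capital from outside at that price. For $n\ge2$, we prove only that the absence of exits is sufficient.

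We then turn to examples. In the model of \cite{HOC}, we obtain a necessary and sufficient condition for uniqueness, from which Theorem 2 of that paper follows. In an $n$-good version of its fiscal policy model with sublinear production, an Inada condition gives uniqueness among all increasing and concave functions. When this model has one good, with production function $f$, $f(0)=0$, and depreciation rate $d$, uniqueness holds exactly when $f'(0+)>\rho+d$, whatever the parameters of the fiscal rule. No such finite threshold works for two goods: two unrelated linear sectors, each with a unique solution, can together have a continuum of solutions.

Section 2 sets out the model, and Section 3 proves the three theorems. The examples are in Section 4, and related work is discussed in Section 5. Section 6 concludes. The lemmas are proved in the appendix.

\section{Model and Definitions}
\subsection{Model}
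Write $K=\R^n_+$, $\Omega=\R^n_{++}$, and $\one=(1,\dots,1)$. Inequalities between vectors are componentwise. For $k\in K$, let $I(k)=\{i\mid k_i=0\}$. A function $V$ on $\Omega$ is {\bf increasing} if it is strictly increasing in each coordinate. The letter $C$ denotes a constant that may change from line to line.

We use the reduced form of the growth problem:
\begin{align}
\max~~~~&\int_0^\infty e^{-\rho t}L(k(t),\dot k(t))\,dt\nonumber\\
\mbox{subject to }~&k(t)\mbox{ is locally absolutely continuous},\label{MODEL}\\
&k(t)\in K,\quad k(0)=\bar k.\nonumber
\end{align}
Here $L(k,v)$ is the highest utility compatible with the capital stock $k$ and the net investment $v$, and $L(k,v)=-\infty$ if $v$ is not attainable. Models with explicit consumption are put into this form in Subsection 4.1. The {\bf Hamiltonian} is
\begin{equation}\label{HAM}
H(k,p)=\sup_{v\in\R^n}\{p\cdot v+L(k,v)\},\qquad (k,p)\in K\times\R^n.
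\end{equation}

\medskip\noindent
{\bf Assumption 1}. $\rho>0$, and $L:K\times\R^n\to\R\cup\{-\infty\}$ is concave and upper semi-continuous.

\medskip\noindent
{\bf Assumption 2}. There exists $d\ge0$ such that $L(k+x,w)\ge L(k,v)$ whenever $k,x\in K$ and $w\le v-dx$.

\medskip\noindent
{\bf Assumption 3}. For every $k\in\Omega$, there exists $a\in\Omega$ such that $a\le k$ and $L(a,0)>-\infty$.

\medskip\noindent
{\bf Assumption 4}. $H(k,p)<+\infty$ for all $(k,p)\in K\times\Omega$.

\medskip
Assumption 2 says that disposal is free and that additional capital depreciates at a rate of at most $d$. Assumption 3 says that there are arbitrarily small positive stocks that can be maintained. We allow $L(k,\cdot)\equiv-\infty$ on the boundary of $K$.

\subsection{Admissibility and the Value Function}
A {\bf path} is a locally absolutely continuous function $k:\R_+\to K$. It is {\bf feasible} if $L(k(t),\dot k(t))>-\infty$ almost everywhere, and {\bf admissible} if the negative part of $e^{-\rho t}L(k(t),\dot k(t))$ is integrable on $\R_+$. Put
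\[J_T(k(\cdot))=\int_0^Te^{-\rho t}L(k(t),\dot k(t))\,dt.\]
Since $L(k,v)\le H(k,\one)-\one\cdot v$, Lemma \ref{L1} below shows that $J_T\in[-\infty,+\infty)$ is defined for every path and every finite $T$. For an admissible path, $J_\infty=\lim_{T\to\infty}J_T\in(-\infty,+\infty]$. The {\bf value function} is
\[\bar V(\bar k)=\sup\{J_\infty(k(\cdot))\mid k(\cdot)\mbox{ is admissible},\ k(0)=\bar k\},\qquad \bar k\in\Omega.\]

If $a\in K$ and $a\le\bar k$, then $L\ge L(a,0)$ along the path $a+e^{-dt}(\bar k-a)$, by Assumption 2. Hence,
\begin{equation}\label{SAFE}
\rho\bar V(\bar k)\ge L(a,0),
\end{equation}
and $\bar V>-\infty$ by Assumption 3. Taking convex combinations of paths shows that $\bar V$ is concave, and adding $e^{-dt}x$ with $x\in K$ to a path shows that it is nondecreasing. If $k(0),k(T)\in\Omega$ and $J_T(k(\cdot))>-\infty$, concatenation of paths gives
\begin{equation}\label{DP1}
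J_T(k(\cdot))+e^{-\rho T}\bar V(k(T))\le\bar V(k(0)).
\end{equation}
If the path is also admissible, then
\begin{equation}\label{DP2}
J_\infty(k(\cdot))\le J_T(k(\cdot))+e^{-\rho T}\bar V(k(T)).
\end{equation}

\subsection{HJB Equation}
The HJB equation of (\ref{MODEL}) is
\begin{equation}\label{HJB}
H(k,\nabla V(k))-\rho V(k)=0,\qquad k\in\Omega.
\end{equation}
A continuous function $V:\Omega\to\R$ is a {\bf viscosity solution} if the following holds for every $k\in\Omega$ and every $C^1$ function $\varphi$ defined near $k$ with $\varphi(k)=V(k)$: we have $H(k,\nabla\varphi(k))\le\rho V(k)$ if $\varphi\le V$, and $H(k,\nabla\varphi(k))\ge\rho V(k)$ if $\varphi\ge V$. Nothing is required on the boundary.

The {\bf growth condition} for $V$ is
\begin{equation}\label{GC}
\limsup_{T\to\infty}e^{-\rho T}V(k(T))\le0\quad\mbox{for every feasible path with values in }\Omega.
\end{equation}
Let $\VV$ be the set of increasing and concave functions $V:\Omega\to\R$ that satisfy (\ref{GC}). We check in Subsection 4.1 that, for the model of \cite{HOC}, this is the class used there.

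\subsection{Subdifferentials}
Let $V:\Omega\to\R$ be concave and nondecreasing. We always extend it to $K$ by
\[V(k)=\inf_{t>0}V(k+t\one)\in\R\cup\{-\infty\}.\]
The extension is concave, nondecreasing, and upper semi-continuous. If $V(k)$ is finite, let
\[\partial V(k)=\{p\in\R^n\mid V(y)\le V(k)+p\cdot(y-k)\mbox{ for all }y\in K\},\]
and otherwise let $\partial V(k)=\emptyset$. This is a closed and convex subset of $K$. For $k\in\Omega$ it is nonempty, and it lies in $\Omega$ if $V$ is increasing. Adding two of the defining inequalities yields
\begin{equation}\label{MON}
(p-p')\cdot(k-k')\le0\quad\mbox{for }p\in\partial V(k),\ p'\in\partial V(k').
\end{equation}
We call a concave and nondecreasing function $U:\Omega\to\R$ {\bf excessive} if, for every $k\in\Omega$, some $p\in\partial U(k)$ satisfies $H(k,p)\le\rho U(k)$.

\subsection{Exits}
A triple $(k,p,v)\in K\times K\times\R^n$ is an {\bf exit} if it has the following properties.
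\begin{itemize}
\item[(E1)] $v_i<0$ for all $i\in I(k)$, and $p_i>0$ for some $i\in I(k)$.
\item[(E2)] $L(k,0)<p\cdot v+L(k,v)=H(k,p)$.
\item[(E3)] $H(k-tv,p)\le H(k,p)-\rho t\,p\cdot v$ for all $t>0$ such that $k-tv\in K$.
\end{itemize}
By (E1), $k$ is a boundary point and $v$ makes every exhausted stock negative. By (E2), $v$ is optimal at the prices $p$ and strictly better than standing still. By (E3), the additional capital $-tv$ earns no more than interest at the rate $\rho$ on its value.

\section{Results}
\subsection{Basic Lemmas}
The following three lemmas are proved in the appendix. The second is the $n$-dimensional form, for increasing functions, of Lemma 7 of \cite{HOC}.

\begin{lem}\label{L1}
Under Assumptions 1--4, the following hold.
\begin{enumerate}[i)]
\item $H(k+x,p)\ge H(k,p)-d\,p\cdot x$ for $k,x\in K$ and $p\in\R^n$. For each $p\in\Omega$, the function $H(\cdot,p)$ is finite on $\Omega$, and $H(k,p)\le C(1+|k|)$ on $K$.
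\item For $k\in\Omega$, the supremum in $(\ref{HAM})$ is unchanged if it is restricted to those $v$ for which $L$ is finite and continuous near $(k,v)$.
\item $H$ is upper semi-continuous on $K\times\Omega$ and continuous on $\Omega\times\Omega$.
\item $L(k,v)=\inf_{p\in\Omega}\{H(k,p)-p\cdot v\}$ for all $(k,v)\in K\times\R^n$.
\end{enumerate}
\end{lem}

\begin{lem}\label{L2}
Under Assumptions 1--4, an increasing and concave function $V:\Omega\to\R$ is a viscosity solution if and only if $H(k,p)=\rho V(k)$ for all $k\in\Omega$ and $p\in\partial V(k)$.
\end{lem}

\begin{lem}\label{L3}
Under Assumptions 1--4, the following hold.
\begin{enumerate}[i)]
\item $\limsup_{T\to\infty}J_T(k(\cdot))\le\bar V(k(0))$ for every path with $k(0)\in\Omega$.
\item $\bar V\le U$ for every excessive function $U$. In particular, $\bar V\le V$ for every increasing and concave viscosity solution $V$.
\end{enumerate}
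\end{lem}

\subsection{Necessity of the HJB Equation}
\begin{thm}\label{T1}
Let Assumptions 1--4 hold and let $\bar V$ be finite. Then $H(k,p)\le\rho\bar V(k)$ for all $k\in\Omega$ and $p\in\partial\bar V(k)$, with equality if $p\in\Omega$. In particular, if $\bar V$ is increasing, then it is a viscosity solution to $(\ref{HJB})$.
\end{thm}

\begin{proof}
Fix $\bar k\in\Omega$ and $p\in\partial\bar V(\bar k)$. Let $L$ be finite and continuous near $(\bar k,v)$. For small $h>0$, apply (\ref{DP1}) to the segment from $\bar k-hv$ to $\bar k$:
\[\int_0^he^{-\rho t}L(\bar k-(h-t)v,v)\,dt+e^{-\rho h}\bar V(\bar k)\le\bar V(\bar k-hv)\le\bar V(\bar k)-h\,p\cdot v.\]
Subtracting $\bar V(\bar k)$, dividing by $h$, and letting $h\downarrow0$, we obtain $p\cdot v+L(\bar k,v)\le\rho\bar V(\bar k)$. By Lemma \ref{L1} ii), $H(\bar k,p)\le\rho\bar V(\bar k)$.

Suppose that $p\in\Omega$ and this inequality is strict. Put $\varphi(y)=\bar V(\bar k)+p\cdot(y-\bar k)+|y-\bar k|^2$. By Lemma \ref{L1} iii), there exist $r,\eta>0$ such that $y\in\Omega$ and $H(y,\nabla\varphi(y))\le\rho\varphi(y)-\eta$ whenever $|y-\bar k|\le r$. Take any admissible path from $\bar k$, and let $\tau$ be the smaller of $1$ and the first time at which $|k(t)-\bar k|=r$. On $[0,\tau]$ we have $L(k,\dot k)\le\rho\varphi(k)-\nabla\varphi(k)\cdot\dot k-\eta$. Integrate this inequality against $e^{-\rho t}$, and use (\ref{DP2}) and $\bar V(y)\le\varphi(y)-|y-\bar k|^2$. This gives
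\[J_\infty(k(\cdot))\le\bar V(\bar k)-\eta\int_0^\tau e^{-\rho t}dt-e^{-\rho\tau}|k(\tau)-\bar k|^2\le\bar V(\bar k)-e^{-\rho}\min\{\eta,r^2\}.\]
The last bound does not depend on the path, which contradicts the definition of $\bar V$. The final assertion follows from Lemma \ref{L2}.
\end{proof}

\subsection{The Boundary Inequality}
Consider the following property of an increasing and concave function $V$:
\begin{equation}\label{BI}
H(k,p)\ge\rho V(k)\quad\mbox{for all }k\in K\mbox{ and }p\in\partial V(k)\cap\Omega.
\end{equation}
For $k\in\Omega$, this is half of the HJB equation. On the boundary, it is Soner's condition \cite{SO}, restricted to positive prices. We first show that (\ref{BI}) gives the inequality opposite to that of Lemma \ref{L3} ii), with no inward pointing condition.

\begin{prop}\label{P1}
Let Assumptions 1--4 hold. If $V\in\VV$ satisfies $(\ref{BI})$, then $V\le\bar V$.
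\end{prop}

\begin{proof}
Let $\beta(z)=\sum_i\log\frac{z_i}{1+z_i}$ for $z\in\Omega$, and $\beta(z)=-\infty$ otherwise. This function is concave and upper semi-continuous. On $\Omega$, it satisfies $\beta<0$, $\nabla\beta\in\Omega$, and $z\cdot\nabla\beta(z)\le n$. For $\eps>0$, define
\[V_\eps(y)=\max_{k\in K}\{V(k)+\eps\beta(y-k)\},\qquad y\in\Omega.\]
The maximum exists and is finite, because only the compact set $\{k\mid 0\le k\le y\}$ matters. The function $V_\eps$ is concave, and for $0<\lambda<1$,
\begin{equation}\label{SAND}
V(\lambda y)+\eps\beta((1-\lambda)y)\le V_\eps(y)\le V(y)+\eps\beta(y).
\end{equation}
Thus $V_\eps\le V$, and $V_\eps(y)\to V(y)$ as $\eps\downarrow0$. The rest of the argument has three steps.

\begin{step}
$V_\eps$ is continuously differentiable, and $H(y,\nabla V_\eps(y))\ge\rho V_\eps(y)-dn\eps$ on $\Omega$.
\end{step}

Let $k$ be a maximizer for $y$, and put $p=\eps\nabla\beta(y-k)\in\Omega$. Comparing $k$ with $k+t(k'-k)$ for $k'\in K$ and letting $t\downarrow0$, we find that $p\in\partial V(k)$. The smooth function $y'\mapsto V(k)+\eps\beta(y'-k)$ touches the concave function $V_\eps$ from below at $y$. Hence $V_\eps$ is differentiable at $y$, with gradient $p$. A differentiable concave function is continuously differentiable. By Lemma \ref{L1} i) and (\ref{BI}),
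\[H(y,p)\ge H(k,p)-d\,p\cdot(y-k)\ge\rho V(k)-dn\eps\ge\rho V_\eps(y)-dn\eps.\]

\begin{step}
There exists a smooth map $v:\Omega\to\R^n$ such that
\begin{equation}\label{FB}
\nabla V_\eps(y)\cdot v(y)+L(y,v(y))\ge\rho V_\eps(y)-(dn+1)\eps\quad\mbox{for all }y\in\Omega.
\end{equation}
\end{step}

By Step 1 and Lemma \ref{L1} ii), each point of $\Omega$ has a neighbourhood on which (\ref{FB}) holds with a constant vector in place of $v(y)$. Combine these vectors by a smooth, locally finite partition of unity. The inequality is preserved because $L(y,\cdot)$ is concave.

\begin{step}
$V_\eps(\bar k)-(dn+1)\eps/\rho\le\bar V(\bar k)$ for every $\bar k\in\Omega$.
\end{step}

Let $k:[0,T^*)\to\Omega$ be the maximal solution to $\dot k=v(k)$, $k(0)=\bar k$. Integrating (\ref{FB}), we obtain for $T<T^*$
\begin{equation}\label{INT}
V_\eps(\bar k)-(dn+1)\eps/\rho\le J_T(k(\cdot))+e^{-\rho T}V_\eps(k(T)).
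\end{equation}
Suppose that $T^*<\infty$, and choose $q\in\partial V(\bar k)\subset\Omega$. By (\ref{SAND}), $V_\eps(y)\le C+q\cdot y+\eps\beta(y)$. By Lemma \ref{L1} i), $L(y,w)\le C(1+|y|)-2q\cdot w$. An integration by parts therefore gives
\[J_T(k(\cdot))\le C+C\int_0^T|k(t)|\,dt-2e^{-\rho T}q\cdot k(T).\]
Substituting both bounds into (\ref{INT}), we have
\[q\cdot k(T)-\eps\beta(k(T))\le C+C\int_0^T|k(t)|\,dt\quad\mbox{for all }T<T^*.\]
Since $q\in\Omega$ and $\beta<0$, Gronwall's inequality shows that $k(\cdot)$ is bounded. It follows that $\beta(k(\cdot))$ is bounded from below. Thus $k(\cdot)$ stays in a compact subset of $\Omega$, which contradicts $T^*<\infty$.

Hence $k(\cdot)$ is a path with values in $\Omega$, and it is feasible by (\ref{FB}). Let $T\to\infty$ in (\ref{INT}), and use $V_\eps\le V$, (\ref{GC}), and Lemma \ref{L3} i). This proves Step 3, and the proposition follows as $\eps\downarrow0$.
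\end{proof}
\setcounter{step}{0}

\subsection{Sufficiency of the HJB Equation}
The next proposition is the core of the paper. The difficulty lies in the corners of $K$, where an optimal velocity may lower one exhausted stock and raise another. We avoid this by working on a face of the largest dimension on which (\ref{BI}) fails.

\begin{prop}\label{P2}
Let Assumptions 1--4 hold, and let $V$ be an increasing and concave viscosity solution that violates $(\ref{BI})$. Then there exists an exit $(k,p,v)$ such that $p\in\partial V(k)$ and $H(k,p)=\rho V(k)$.
\end{prop}

\begin{proof}
Call a pair $(k,p)$ {\bf deficient} if $k\in K$, $p\in\partial V(k)\cap\Omega$, and $H(k,p)<\rho V(k)$. Choose a deficient pair $(k^0,p^0)$ for which $I=I(k^0)$ has the fewest elements. By Lemma \ref{L2}, $I\ne\emptyset$. Put $h=\rho V(k^0)\in\R$ and
\[P=\{p\in\R^n\mid p_j=p^0_j\mbox{ for all }j\notin I\},\qquad G=\{p\in P\cap\Omega\mid H(k^0,p)<h\}.\]
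The set $G$ is convex, and it is open in $P$ by Lemma \ref{L1} iii).

\begin{step}
$G\subset\partial V(k^0)$.
\end{step}

The set $G\cap\partial V(k^0)$ contains $p^0$ and is closed in $G$. Since $G$ is connected, it suffices to show that this set is open in $G$. Let $p\in G\cap\partial V(k^0)$ and $p'\in G$, and let $k'$ maximize
\[V(k)-p'\cdot k-\tfrac12|k-k^0|^2\]
over $K$. A maximizer exists because $V$ is upper semi-continuous and lies below an affine function. Then $\pi=p'+k'-k^0$ belongs to $\partial V(k')$, and (\ref{MON}) gives
\begin{equation}\label{PROX}
|k'-k^0|^2\le(p-p')\cdot(k'-k^0).
\end{equation}
Hence $(k',\pi)\to(k^0,p)$ as $p'\to p$. Moreover, $V(k')\ge V(k^0)+p'\cdot(k'-k^0)$ by the choice of $k'$. Because $H$ is upper semi-continuous at $(k^0,p)$, the pair $(k',\pi)$ is deficient when $p'$ is close to $p$. For such $p'$ we also have $I(k')\subset I$, and so $I(k')=I$ by minimality. Now $k'-k^0$ vanishes on $I$, whereas $p-p'$ vanishes outside $I$. By (\ref{PROX}), $k'=k^0$, and thus $p'=\pi\in\partial V(k^0)$.

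\begin{step}
There exist $p^1\in\partial V(k^0)$ and $v\in\R^n$ such that $v_i<0$ for all $i\in I$ and $p^1\cdot v+L(k^0,v)\ge h$.
\end{step}

Let $\one_I$ be the indicator vector of $I$. Since $k^0+t\one_I\in\Omega$ for $t>0$ and $V$ is increasing,
\begin{equation}\label{POS}
\one_I\cdot p\ge V(k^0+\one_I)-V(k^0)>0\quad\mbox{for all }p\in\partial V(k^0).
\end{equation}
By Step 1, $\sigma=\inf_{p\in G}\one_I\cdot p$ is positive. Hence the affine set $Q=\{p\in P\mid\one_I\cdot p=\sigma\}$ meets $\Omega$. It does not meet $G$, because $G$ is open in $P$. Thus $H(k^0,\cdot)\ge h$ on $Q\cap\Omega$. In particular, $L(k^0,\cdot)\not\equiv-\infty$, and $H(k^0,\cdot)$ is a finite convex function on $\Omega$.

The open convex set $\{(p,r)\mid p\in\Omega,\ r>H(k^0,p)\}$ is disjoint from the affine set $Q\times\{h\}$. By the separation theorem \cite[Theorem 11.2]{ROC}, some hyperplane contains the latter set and misses the former. This hyperplane is not vertical, because $Q$ meets $\Omega$. It is therefore the graph of an affine function $m(p)=p\cdot v+\alpha$ such that
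\[m\le H(k^0,\cdot)\ \mbox{ on }\Omega,\qquad m=h\ \mbox{ on }Q.\]
By the first property and Lemma \ref{L1} iv), $L(k^0,v)\ge\alpha$. By the second, the coordinates $v_i$, $i\in I$, have a common value $-\mu$, and $m(p)=h-\mu(\one_I\cdot p-\sigma)$ on $P$. Since $m(p^0)<h$ and $\one_I\cdot p^0>\sigma$, we have $\mu>0$.

Finally, a sequence in $G$ along which $\one_I\cdot p\to\sigma$ is bounded. Any limit point $p^1$ lies in $Q\cap\partial V(k^0)$, and $p^1\cdot v+L(k^0,v)\ge m(p^1)=h$.

\begin{step}
There exists $p\in\partial V(k^0)$ such that $H(k^0,p)=h$ and $(k^0,p,v)$ is an exit.
\end{step}

Put $k_s=k^0-sv$. Because $v_i<0$ on $I$, there exist $s_0,r>0$ such that $k_s+sz\in\Omega$ whenever $0<s\le s_0$ and $|z|\le r$. For these $s$, choose $p_s\in\partial V(k_s)$. Concavity on the segment from $k^0$ to $k_{s_0}+s_0z$ gives the first inequality in
\[V(k^0)-Cs\le V(k_s+sz)\le V(k_s)+s\,p_s\cdot z\le V(k^0)-s\,p^1\cdot v+s\,p_s\cdot z,\]
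with $C$ independent of $s$ and $z$. Hence the vectors $p_s$ are bounded. Let $p$ be their limit along some sequence $s\downarrow0$. Since $V$ is upper semi-continuous, $p\in\partial V(k^0)$. By (\ref{MON}), $p_s\cdot v\ge p^1\cdot v$, and therefore
\begin{equation}\label{KEY}
p_s\cdot v+L(k^0,v)\ge h,\qquad p\cdot v+L(k^0,v)\ge h.
\end{equation}

Take $t>0$ with $k_t\in K$, and $w$ with $L(k_t,w)>-\infty$. For small $s$, put $\theta=s/t\in(0,1)$, so that $k_s=(1-\theta)k^0+\theta k_t$. Using Lemma \ref{L2}, the velocity $(1-\theta)v+\theta w$ in (\ref{HAM}), the concavity of $L$, and (\ref{KEY}), we obtain
\begin{align*}
h-\rho s\,p\cdot v&\ge\rho V(k_s)=H(k_s,p_s)\\
&\ge(1-\theta)[p_s\cdot v+L(k^0,v)]+\theta[p_s\cdot w+L(k_t,w)]\\
&\ge(1-\theta)h+\theta[p_s\cdot w+L(k_t,w)].
\end{align*}
Thus $p_s\cdot w+L(k_t,w)\le h-\rho t\,p\cdot v$. Passing to the limit in $s$ and taking the supremum over $w$,
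\begin{equation}\label{RAY}
H(k_t,p)\le h-\rho t\,p\cdot v.
\end{equation}

Next, choose $w'$ with $L(k_{s_0},w')>-\infty$. For any $w$ and $0<\theta<1$, concavity and (\ref{RAY}) give
\[(1-\theta)[p\cdot w+L(k^0,w)]+\theta[p\cdot w'+L(k_{s_0},w')]\le h-\rho\theta s_0\,p\cdot v.\]
Letting $\theta\downarrow0$, we get $H(k^0,p)\le h$. Together with (\ref{KEY}), this shows that $H(k^0,p)=p\cdot v+L(k^0,v)=h$. Since $L(k^0,0)\le H(k^0,p^0)<h$, (E2) holds. Inequality (\ref{RAY}) is now (E3), and (E1) follows from Step 2 and (\ref{POS}).
\end{proof}
\setcounter{step}{0}

We can now state the additional assumption and the main result.

\medskip\noindent
{\bf Assumption 5}. There is no exit.

\begin{thm}\label{T2}
Let $n\ge1$, and let Assumptions 1--5 hold. Then every viscosity solution to $(\ref{HJB})$ in $\VV$ equals $\bar V$. Consequently, $(\ref{HJB})$ has exactly one viscosity solution in $\VV$ if $\bar V\in\VV$, and none otherwise.
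\end{thm}

\begin{proof}
Let $V\in\VV$ be a viscosity solution. By Proposition \ref{P2} and Assumption 5, it satisfies (\ref{BI}). Proposition \ref{P1} gives $V\le\bar V$, and Lemma \ref{L3} gives $V\ge\bar V$. If $\bar V\in\VV$, it is a viscosity solution by Theorem \ref{T1}.
\end{proof}

Assumption 5 holds, for instance, when investment is irreversible at the boundary, in the sense that a negative $v_i$ with $i\in I(k)$ can always be raised to $0$ without lowering $L(k,v)$. In that case, (E1) and (E2) are incompatible. Reversible investment is treated in Section 4.

\subsection{All Solutions for One Capital Good}
Let $n=1$ in this subsection. Let $E$ be the set of prices $p$ such that $(0,p,v)$ is an exit for some $v$. Thus $p\in E$ means that $p>0$, that some $v<0$ attains $H(0,p)$, that $H(0,p)>L(0,0)$, and that
\begin{equation}\label{LINE}
H(k,p)\le H(0,p)+\rho pk\quad\mbox{for all }k\ge0.
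\end{equation}
For each $p\in E$, fix one such $v$ and put $M=-v$. Consider the {\bf augmented model}, in which capital can be bought from outside at the utility price $p$, at a rate of at most $M$:
\[L^p(k,w)=\max_{0\le z\le M}\{L(k,w-z)-pz\}.\]
Its Hamiltonian is
\begin{equation}\label{AUG}
H^p(k,\pi)=H(k,\pi)+M\max\{\pi-p,0\},
\end{equation}
and it inherits Assumptions 1--4 from $L$. Let $V_p$ be its value function. The next lemma, proved in the appendix, shows that both models have the same class $\VV$.

\begin{lem}\label{L4}
Let $n=1$, let Assumptions 1--4 hold, and put $\bar F(k)=\sup\{v\mid L(k,v)>-\infty\}$ for $k>0$. If $V\in\VV$ and $M\ge0$, then $\limsup_{T\to\infty}e^{-\rho T}V(k(T))\le0$ for every positive path such that $\dot k\le\bar F(k)+M$ almost everywhere.
\end{lem}

\begin{thm}\label{T3}
Let $n=1$, let Assumptions 1--4 hold, and let $\bar V\in\VV$. Then $p\mapsto V_p$ is a bijection from $E$ onto the set of viscosity solutions to $(\ref{HJB})$ in $\VV$ other than $\bar V$, and $\rho V_p(0)=H(0,p)$. In particular, $\bar V$ is the only viscosity solution in $\VV$ if and only if Assumption 5 holds.
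\end{thm}

\begin{proof}
In Steps 1--4, we fix $p\in E$ and put $b=H(0,p)/\rho$ and $\ell(k)=b+pk$.

\begin{step}
$\bar V\le V_p$, $b\le V_p\le\ell$, and $\partial V_p(k)\subset[0,p]$ for all $k>0$.
\end{step}

The first inequality holds because $L\le L^p$. By (\ref{LINE}) and (\ref{AUG}), $\ell$ is excessive in the augmented model, and so $V_p\le\ell$ by Lemma \ref{L3}. Taking $z=M$, we have
\begin{equation}\label{REST}
L^p(0,0)\ge L(0,v)+pv=\rho b,
\end{equation}
and so $V_p\ge b$ by (\ref{SAFE}). Hence $V_p(0)=b$ and $p\in\partial V_p(0)$. The last claim follows from (\ref{MON}).

\begin{step}
Let $U$ be excessive in the original model, and suppose that $S=\sup_{y>0}\{U(y)-py\}$ lies in $[b,\infty)$. Then
\[V_p(k)\le\tilde U(k):=\sup_{z\ge0}\{U(k+z)-pz\}\quad\mbox{for all }k>0.\]
\end{step}

The function $\tilde U$ is concave and nondecreasing, and $\tilde U(k)\le S+pk$. By Lemma \ref{L3}, it suffices to show that it is excessive in the augmented model. Given $k>0$, choose $\pi\in\partial U(k)$ with $H(k,\pi)\le\rho U(k)$.

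If $\pi\le p$, then $U(y+z)-pz\le U(k)+\pi(y-k)$ for all $y>0$ and $z\ge0$. Thus $\tilde U(k)=U(k)$ and $\pi\in\partial\tilde U(k)$, while $H^p(k,\pi)=H(k,\pi)\le\rho\tilde U(k)$.

If $\pi>p$, then $U(y)-py\le U(k)-pk$ for $y\le k$. Thus $\tilde U(k)=S+pk$ and $p\in\partial\tilde U(k)$, while $H^p(k,p)\le\rho\ell(k)\le\rho\tilde U(k)$.

\begin{step}
$V_p$ belongs to $\VV$ and is a viscosity solution to $(\ref{HJB})$.
\end{step}

Let $U=\bar V+C$ with $C\ge0$. This function is excessive by Theorem \ref{T1}. We have $S<\infty$ because $\bar V\le\ell$, and $S\ge b$ if $C$ is large. By concavity, $\tilde U-U$ is nonincreasing. Step 2 therefore shows that $V_p-\bar V$ is bounded from above on $[1,\infty)$. Since $V_p\le\ell(1)$ on $(0,1]$, the function $V_p$ inherits (\ref{GC}) from $\bar V$.

Suppose that $V_p$ is not increasing. Then it equals its maximum $m$ on some interval $[x,\infty)$ with $x>0$. Theorem \ref{T1}, applied to the augmented model, gives $H(k,0)\le\rho m$ for $k>x$. By Lemma \ref{L1} i), the same holds for all $k\ge0$. In particular, $\rho b=L(0,v)+pv<\rho m$. Moreover, $\bar V<m$ everywhere, because $\bar V\le m$ and $\bar V$ is increasing.

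For $0<\lambda<1$, the function $U=(1-\lambda)m+\lambda\bar V$ is excessive, since $H(k,\cdot)$ is convex. It is less than $m$ everywhere. Choose $y>0$ with $m-py>b$, and then $\lambda$ so small that $U(y)-py>b$. Step 2 now applies. The supremum defining $\tilde U(x)$ is attained, because $U$ is continuous and bounded from above. Hence $V_p(x)\le\tilde U(x)<m$, a contradiction.

Thus $V_p\in\VV$. By Theorem \ref{T1}, $H^p(k,\pi)=\rho V_p(k)$ for all $k>0$ and $\pi\in\partial V_p(k)$. These prices are at most $p$, so $H^p(k,\pi)=H(k,\pi)$, and Lemma \ref{L2} applies.

\begin{step}
$V_p\ne\bar V$, and the map $p\mapsto V_p$ is one-to-one.
\end{step}

For every $\pi$,
\begin{equation}\label{SUB}
H(0,\pi)\ge\pi v+L(0,v)=\rho b+(\pi-p)v.
\end{equation}
Thus, if $p'\in E$ and $p'<p$, then $\rho V_{p'}(0)=H(0,p')>\rho V_p(0)$. This proves injectivity.

Because $L(0,0)<\rho b$, Lemma \ref{L1} iv) provides $\pi>0$ with $H(0,\pi)<\rho b$. By (\ref{SUB}), $\pi>p$. By upper semi-continuity, for small $\eta>0$ we have $H(k,\pi)\le\rho(b-\eta)$ whenever $0\le k\le\eta/(\pi-p)$. Then $\min\{\ell(k),\,b-\eta+\pi k\}$ is excessive in the original model, and Lemma \ref{L3} gives $\bar V(0)\le b-\eta<V_p(0)$.

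\begin{step}
Every viscosity solution $V\in\VV$ other than $\bar V$ equals $V_p$ for some $p\in E$.
\end{step}

By Lemma \ref{L3} and Proposition \ref{P1}, $V$ violates (\ref{BI}). Proposition \ref{P2} yields $p\in E$ with $p\in\partial V(0)$ and $\rho V(0)=H(0,p)$. By (\ref{MON}), $\partial V(k)\subset(0,p]$ for $k>0$, and so $V$ is also a viscosity solution in the augmented model. By (\ref{REST}),
\[H^p(0,\pi)\ge L^p(0,0)\ge\rho V(0)\quad\mbox{for all }\pi.\]
Thus $V$ satisfies (\ref{BI}) in that model. It satisfies the growth condition of that model by Lemma \ref{L4}. Proposition \ref{P1} and Lemma \ref{L3}, applied to $L^p$, give $V=V_p$.
\end{proof}
\setcounter{step}{0}

\section{Examples}
\subsection{Models with Explicit Consumption}
Consider the problem
\begin{align}
\max~~~~&\int_0^\infty e^{-\rho t}u(c(t),k(t))\,dt\nonumber\\
\mbox{subject to }~&c(t)\in K,\quad k(t)\in K,\quad k(0)=\bar k,\label{CONS}\\
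&\dot k_i(t)=F_i(k(t),c_i(t))\mbox{ a.e.},\quad i=1,\dots,n,\nonumber
\end{align}
where $c(\cdot)$ is locally integrable, $k(\cdot)$ is locally absolutely continuous, and the integral must exist in $[-\infty,+\infty]$.

\medskip\noindent
{\bf Assumption 1$'$}. $\rho>0$. The function $u:K\times K\to\R\cup\{-\infty\}$ is continuous, concave, nondecreasing, and finite on $\Omega\times\Omega$. For each $k\in\Omega$, $u(t\one,k)/t\to0$ as $t\to\infty$.

\medskip\noindent
{\bf Assumption 2$'$}. Each $F_i:K\times\R_+\to\R$ is continuous, concave, and strictly decreasing in $c_i$, and $F_i(0,0)\ge0$. There exist $d\ge0$ and $a\in\Omega$ such that, for all $i$, $F_i(k,c_i)+dk_i$ is nondecreasing in $k$ and $F_i(a,0)>0$.

\begin{prop}\label{P3}
Under Assumptions 1$'$ and 2$'$, the function $L(k,v)=\sup\{u(c,k)\mid c\in K,\ F(k,c)\ge v\}$ satisfies Assumptions 1--4. Problems $(\ref{MODEL})$ and $(\ref{CONS})$ have the same value function, and
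\[H(k,p)=\sup_{c\in K}\{p\cdot F(k,c)+u(c,k)\}\quad\mbox{for }k,p\in K.\]
\end{prop}

\begin{proof}
The concavity of $L$, Assumption 2, and the formula for $H$ follow directly from the definitions. For $c_i\ge1$, concavity gives $F_i(k,c_i)\le F_i(k,0)-c_i[F_i(k,0)-F_i(k,1)]$. Hence, for $k$ in any compact set, there exists $\kappa>0$ such that
\begin{equation}\label{COER}
F_i(k,c_i)\le C-\kappa c_i\quad\mbox{for all }c_i\ge0.
\end{equation}
The constraint set in the definition of $L$ is therefore locally uniformly bounded, and $L$ is upper semi-continuous. Assumption 4 follows from (\ref{COER}) and $u(c,k)\le u(|c|\one,k+\one)=o(|c|)$. For $0<t\le1$, we have $F(ta,0)\in\Omega$, and so $F(ta,c)\ge0$ for some $c\in\Omega$. This gives Assumption 3.

If $v\le F(k,0)$, exactly one $c\in K$ solves $F(k,c)=v$. It depends continuously on $(k,v)$, and $L(k,v)=u(c,k)$. For all other $v$, $L(k,v)=-\infty$. Along a feasible path, the corresponding $c(t)$ is locally integrable by (\ref{COER}). Thus the admissible paths correspond exactly to the pairs in (\ref{CONS}) whose payoff exceeds $-\infty$.
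\end{proof}

For $n=1$, (\ref{CONS}) is the model of \cite{HOC}. Assumptions 1--4 of that paper include $F(0,0)=0$ and imply our Assumptions 1$'$ and 2$'$.\footnote{The function $F(k,c)+d_1k$ of \cite{HOC} is concave and bounded from below in $k$, and hence nondecreasing. That paper also allows consumption to be restricted to locally bounded functions. This does not change the value function. The restricted value function is at most $\bar V$. If it is finite, it is an increasing and concave viscosity solution by Propositions 2 and 3 of \cite{HOC}, and so it is at least $\bar V$ by Lemma \ref{L3}.} Its growth condition is that $e^{-\rho T}V(k^+(T))\to0$ along every positive solution to $\dot k^+=F(k^+,0)$. This implies (\ref{GC}), because $k^+$ dominates every positive feasible path with the same initial stock. The converse follows from Lemma \ref{L4}, since $\bar F(k)=F(k,0)$ and $k^+(t)\ge\min\{a,k^+(0)\}$. Hence the two classes $\VV$ coincide.

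\begin{cor}\label{C1}
Let $n=1$ and $F(0,0)=0$, let Assumptions 1$'$ and 2$'$ hold, and let $\bar V\in\VV$. Then $E$ is the set of $p>0$ for which
\[\Phi_p(k,c)=u(c,k)+p[F(k,c)-\rho k]\]
attains its maximum over $\R^2_+$ at some point $(0,c)$, but not at $(0,0)$. The function $\bar V$ is the only viscosity solution in $\VV$ if and only if there is no such $p$. In particular, this is the case if the right derivative of $F$ in $k$ satisfies
\begin{equation}\label{PROD}
D_{k,+}F(0,c)>\rho\quad\mbox{for every }c>0.
\end{equation}
\end{cor}

\begin{proof}
We have $\sup_c\Phi_p(k,c)=H(k,p)-\rho pk$ and $\Phi_p(0,0)=L(0,0)$. The map $c\mapsto v=F(0,c)$ is a bijection from the positive numbers onto the negative numbers, and $\Phi_p(0,c)=pv+L(0,v)$. This gives the description of $E$, and Theorem \ref{T3} gives the equivalence. Under (\ref{PROD}), if $c>0$ and $\Phi_p(0,c)$ is finite, then $\Phi_p(k,c)>\Phi_p(0,c)$ for small $k>0$. Hence $E=\emptyset$.
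\end{proof}

Theorem 1 of \cite{HOC} states that $\bar V\in\VV$ under Assumptions 1--5 of that paper. Its Assumption 6 requires, in addition to smoothness, that $\inf_{c\ge0}D_{k,+}F(k,c)>\rho$ for some $k>0$, which implies (\ref{PROD}) by concavity. Thus Corollary \ref{C1} contains Theorem 2 of \cite{HOC}. It shows that every smoothness requirement in that Assumption 6 can be deleted, and it replaces the productivity requirement with an exact one.

\subsection{Non-Smooth Fiscal Policy with Many Goods}
We now let each of $n$ sectors follow the Keynesian rule of \cite[Subsection 4.2]{HOC}. In (\ref{CONS}), let $\rho>0$, $u(c,k)=\sum_iu_i(c_i)$, and
\[F_i(k,c_i)=f_i(k)-d_ik_i-c_i-B_i\max\{A_if_i(k)-c_i,0\},\]
where $d_i\ge0$ and $A_i,B_i\in[0,1)$. The output of each sector may depend on all stocks. The case $n=1$, $B_1=0$ is the RCK model.

\medskip\noindent
{\bf Assumption 3$'$}. Each $u_i:\R_+\to\R\cup\{-\infty\}$ is continuous, concave, and strictly increasing, and $u_i(c)/c\to0$ as $c\to\infty$. Each $f_i:K\to\R_+$ is continuous, concave, and nondecreasing, and $f_i(k)/|k|\to0$ as $|k|\to\infty$. There exists $a\in\Omega$ such that $F_i(a,0)>0$ for all $i$.

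\medskip
By the {\bf Inada condition}, we mean that
\[\lim_{t\downarrow0}\frac{f_i(k+tw)-f_i(k)}{t}=+\infty\]
whenever $i\in I(k)$ and $w_j>0$ for all $j\in I(k)$. It holds for $f_i(k)=\prod_jk_j^{\alpha_{ij}}$ if $\alpha_{ij}\ge0$, $\alpha_{ii}>0$, and $\sum_j\alpha_{ij}<1$.

\begin{prop}\label{P4}
Under Assumption 3$'$, $\bar V$ is a finite, increasing, and concave viscosity solution. Moreover, the following hold.
\begin{enumerate}[i)]
\item Under the Inada condition, there is no other increasing and concave viscosity solution.
\item Let $n=1$ and $f_1(0)=0$. If $f_1'(0+)>\rho+d_1$, there is no other increasing and concave viscosity solution. Otherwise, there is a continuum of them.
\end{enumerate}
\end{prop}

\begin{proof}
We have
\begin{equation}\label{MIN}
F_i(k,c_i)+d_ik_i=\min\{f_i(k)-c_i,\ (1-A_iB_i)f_i(k)-(1-B_i)c_i\},
\end{equation}
and so Assumptions 1$'$ and 2$'$ hold with $d=\max_id_i$. Along a feasible path,
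\begin{equation}\label{SLOW}
\one\cdot\dot k\le C+\tfrac{\rho}{2}\,\one\cdot k-\one\cdot c.
\end{equation}
Thus $|k(T)|=O(e^{\rho T/2})$, and $\VV$ consists of all increasing and concave functions. Similarly, $H(k,\one)\le C+\rho\,\one\cdot k$. Hence $C/\rho+\one\cdot k$ is excessive, and $\bar V$ is finite.

We show that $\bar V$ is increasing. Fix $\bar k\in\Omega$, a number $x>0$, and a unit coordinate vector $\mathbf{e}_i$. By (\ref{SLOW}), there exists $R>0$ such that $\int_0^1c_i(t)dt\le R$ for every admissible path from $\bar k$. Thus $c_i\le2R$ on a subset of $[0,1]$ of measure at least $1/2$. Put $z(t)=xe^{-(d+1)t}$. By (\ref{MIN}),
\[F(k+z\mathbf{e}_i,\,c+z\mathbf{e}_i)\ge F(k,c)+\dot z\,\mathbf{e}_i.\]
Therefore, the payoff of the path $k+z\mathbf{e}_i$ exceeds that of $k$ by at least $\frac12e^{-\rho}[u_i(2R+z(1))-u_i(2R)]$. This number is positive and independent of the path. Hence $\bar V\in\VV$, and Theorem \ref{T1} applies.

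For i), suppose that $(k,p,v)$ is an exit, and let $c$ solve $F(k,c)=v$. By (E2) and (E3), for small $t>0$,
\[\sum_ip_i\frac{F_i(k-tv,c_i)-F_i(k,c_i)}{t}\le\frac{H(k-tv,p)-H(k,p)}{t}\le-\rho\,p\cdot v.\]
By concavity, each term on the left is bounded from below as $t\downarrow0$. By (E1), (\ref{MIN}), and the Inada condition, at least one tends to $+\infty$. This is impossible, and so Theorem \ref{T2} applies.

For ii), we drop the subscripts. If $c>0$, then $Af(k)<c$ for small $k$, and so $D_{k,+}F(0,c)=f'(0+)-d$. The first assertion follows from Corollary \ref{C1}. If $f'(0+)\le\rho+d$, then $F(k,c)-\rho k\le-c=F(0,c)$. Thus $\Phi_p$ is maximized at $(0,c)$, where $c$ maximizes $u(c)-pc$. Therefore $E=(0,u'(0+))$, with $u'(0+)=+\infty$ if $u(0)=-\infty$, and Theorem \ref{T3} applies.
\end{proof}

\subsection{Finite Productivity Does Not Suffice for Two Goods}
It is natural to ask whether the Inada condition can be replaced by a finite bound such as (\ref{PROD}) when $n\ge2$. For the class of models (\ref{CONS}), it cannot. Let $n=2$ and
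\[u(c,k)=\log c_1+\log c_2,\qquad F_i(k,c_i)=\gamma k_i-c_i,\qquad\gamma>\rho.\]
Each sector, taken alone, satisfies (\ref{PROD}), and its only solution in $\VV$ is $\rho^{-1}[\log(\rho k)+\gamma/\rho-1]$. For the two sectors together,
\[H(k,p)=\gamma\,p\cdot k-\log(p_1p_2)-2.\]
For $\alpha>0$, define
\[W_\alpha(k)=\frac2\rho\left[\log\frac{\rho(\alpha k_1+\alpha^{-1}k_2)}{2}+\frac\gamma\rho-1\right].\]
With $p=\nabla W_\alpha(k)$, we have $p\cdot k=2/\rho$ and $p_1p_2=[\rho(\alpha k_1+\alpha^{-1}k_2)/2]^{-2}$. Hence $H(k,p)=\rho W_\alpha(k)$. Each $W_\alpha$ is increasing and concave, and it satisfies (\ref{GC}) because $k(t)\le e^{\gamma t}k(0)$. Thus $\VV$ contains a continuum of classical solutions, however large $\gamma$ is.

\section{Discussion}
The class $\VV$, the observation that concavity and high productivity near zero together yield uniqueness, and the fiscal rule are due to Hosoya \cite{HOA,HOB,HOC}. The proof in \cite{HOC} differentiates the HJB equation along a trajectory in order to keep that trajectory away from zero, and this is where its smoothness assumptions enter. Step 3 of Proposition \ref{P2} obtains the corresponding inequality from the concavity of $L$ along a single segment. For a linear technology and a particular utility function, \cite{HOA,HOB} exhibit a family of affine solutions, which are the lines $\ell$ of Subsection 3.5. Those solutions violate the growth condition, whereas the functions $V_p$ satisfy it.

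The boundary inequality (\ref{BI}) comes from Soner \cite{SO}; see also Capuzzo-Dolcetta and Lions \cite{CDL}. Alvarez, Lasry, and Lions \cite{ALL} derive convexity of a solution from the state constraint condition. Proposition \ref{P2} goes in the opposite direction. Two recent papers are related in spirit. Lin and Liu \cite{LL} derive the state constraint condition from a Neumann condition. Zhu \cite{ZH} shows that monotonicity near zero can replace a boundary condition for a degenerate parabolic equation on the half-line.

Convex solutions of Hamilton--Jacobi equations with concave-convex Hamiltonians were studied through duality by Rockafellar and Wolenski \cite{RW} for a finite horizon, and by Goebel \cite{GO}, who proved uniqueness results for stationary equations. Our equation is discounted and is imposed only on the open orthant, so the behaviour at the boundary is the main issue. The tools in Proposition \ref{P1} are familiar. Sup-convolution is a standard regularization in viscosity theory \cite{BCD}, and the construction of a feedback by a partition of unity appears in Artstein \cite{AR}. Here the kernel is a barrier, which keeps both prices and stocks positive.

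\section{Concluding Remarks}
Under Assumptions 1--4, the absence of exits leaves the value function as the only possible solution to the HJB equation in $\VV$, for any number of capital goods. For one good, the condition is also necessary whenever $\bar V\in\VV$, and every other solution in $\VV$ values a fictitious opportunity to buy capital.

We have not found an exact criterion for $n\ge2$. The proof of Theorem \ref{T3} uses the fact that the slope of a concave function at zero bounds all of its other slopes, and this is special to one dimension. We have also not treated the existence of optimal paths or stochastic models.

\appendix
\section{Proofs of Lemmas}

\begin{proof}[{\bf Proof of Lemma \ref{L1}}]
i) The inequality follows from Assumption 2, on replacing $v$ by $v-dx$. For $k\in\Omega$ and $a$ as in Assumption 3, it gives $H(k,p)\ge L(a,0)-d\,p\cdot(k-a)>-\infty$. For $p\in\Omega$, the function $H(\cdot,p)$ is concave on $K$ and finite on $\Omega$, and so it lies below an affine function.

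ii) Choose $a\le k/2$ as in Assumption 3. Then $L(y,w)\ge L(a,0)$ whenever $y\ge a$ and $w\le-d(y-a)$. Thus the convex set $\{L>-\infty\}$ has an interior point of the form $(k,v^0)$. If $L(k,v)$ is finite and $0<t\le1$, then $(k,(1-t)v+tv^0)$ is also an interior point, and $L$ is continuous near it. The value of $L$ there is at least $(1-t)L(k,v)+tL(k,v^0)$. Let $t\downarrow0$.

iii) Fix $p^0\in\Omega$, and choose $\eta>0$ such that the cube $p^0+[-2\eta,2\eta]^n$ lies in $\Omega$. Applying i) at the vertices and using convexity in the price, we have $H(k,q)\le C(1+|k|)$ for all $q$ in this cube. For $p\in p^0+[-\eta,\eta]^n$, the choice $q_i=p_i+\eta\,\mathrm{sgn}\,v_i$ gives
\[p\cdot v+L(k,v)\le C(1+|k|)-\eta|v|.\]
Suppose that $(k^j,p^j)\to(k,p^0)$ and $H(k^j,p^j)>r$ for all $j$, where $r\in\R$. Choose $v^j$ with $p^j\cdot v^j+L(k^j,v^j)>r$. These vectors are bounded, and the upper semi-continuity of $L$ yields $H(k,p^0)\ge r$. Thus $H$ is upper semi-continuous on $K\times\Omega$. Lower semi-continuity on $\Omega\times\Omega$ follows from ii).

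iv) The claim is trivial if $L(k,\cdot)\equiv-\infty$. Otherwise, the Fenchel--Moreau theorem gives the formula with the infimum taken over $\R^n$. By free disposal, $H(k,p)=+\infty$ for $p\notin K$. For $p\in K$ and $0<t<1$, we have $(1-t)p+t\one\in\Omega$ and
\[H(k,(1-t)p+t\one)\le(1-t)H(k,p)+tH(k,\one).\]
Hence the infimum over $\Omega$ is the same.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{L2}}]
If a $C^1$ function touches the concave function $V$ at $k$ from either side, its gradient at $k$ lies in $\partial V(k)$. This proves sufficiency.

Conversely, let $V$ be a viscosity solution and $p\in\partial V(k)$. The affine test function with slope $p$ gives $H(k,p)\ge\rho V(k)$. At a point $y$ where $V$ is differentiable, some $C^1$ function touches $V$ from below \cite[Ch.~II, Lemma 1.7]{BCD}, and so $H(y,\nabla V(y))\le\rho V(y)$. Every limit $q$ of gradients $\nabla V(y)$ as $y\to k$ lies in $\partial V(k)\subset\Omega$, and $H(k,q)\le\rho V(k)$ by Lemma \ref{L1} iii). The set $\partial V(k)$ is the convex hull of these limits \cite[Theorem 25.6]{ROC}. Since $H(k,\cdot)$ is convex, $H(k,p)\le\rho V(k)$.
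\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{L3}}]
Let $U$ be either $\bar V$ or an excessive function. We first check that
\begin{equation}\label{VER}
J_T(y(\cdot))+e^{-\rho T}U(y(T))\le U(y(0))
\end{equation}
for every path $y(\cdot)$ in $\Omega$ with $J_T(y(\cdot))>-\infty$. For $\bar V$, this is (\ref{DP1}). If $U$ is excessive, it is locally Lipschitz, and so $U\circ y$ is absolutely continuous on $[0,T]$. Let $y$ and $U\circ y$ be differentiable at $t\in(0,T)$, and choose $p\in\partial U(y(t))$ with $H(y(t),p)\le\rho U(y(t))$. The function $s\mapsto U(y(s))-p\cdot y(s)$ is maximal at $s=t$, and so $(U\circ y)'(t)=p\cdot\dot y(t)$. Thus $L(y,\dot y)+(U\circ y)'\le\rho U(y)$ almost everywhere, and (\ref{VER}) follows by integration.

Now take any path $k(\cdot)$ with $k(0)=\bar k\in\Omega$. We claim that $\limsup_TJ_T(k(\cdot))\le U(\bar k)$. We may assume that $J_T(k(\cdot))$ is finite for all $T$. Choose $a\le\bar k$ as in Assumption 3, and for $0<\lambda<1$, put
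\[y(t)=(1-\lambda)k(t)+\lambda[a+e^{-dt}(\bar k-a)].\]
Then $y(0)=\bar k$ and $y(t)\ge\lambda a$. By (\ref{VER}) and the concavity of $L$,
\[(1-\lambda)J_T(k(\cdot))+\lambda\frac{1-e^{-\rho T}}{\rho}L(a,0)+e^{-\rho T}U(\lambda a)\le U(\bar k).\]
Since $U(\lambda a)>-\infty$, the claim follows by letting $T\to\infty$ and then $\lambda\downarrow0$. For $U=\bar V$, it is i). For an excessive $U$, the supremum over admissible paths gives ii). An increasing and concave viscosity solution is excessive by Lemma \ref{L2}.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{L4}}]
The function $\bar F$ is concave and never $-\infty$, and so it is either identically $+\infty$ or finite. In the first case, every positive path is feasible, and there is nothing to prove. Let $\bar F$ be finite.

If $\bar F$ has a supporting line of slope less than $\rho$, then $\dot k\le\gamma k+C$ for some $\gamma\in(0,\rho)$. Thus $k(T)=O(e^{\gamma T})$, and the claim holds because $V$ lies below an increasing affine function.

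Otherwise, $\bar F(k+x)\ge\bar F(k)+\rho x$ for all $k,x>0$. With $x=(M+1)/\rho$, we have $\dot k<\bar F(k+x)$ almost everywhere, and so the path $k(\cdot)+x$ is feasible. The claim follows from (\ref{GC}) and $V(k(T))\le V(k(T)+x)$.
\end{proof}

\end{document}
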